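# How Much Pooling Does Continual Combinatorial Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Select-MDP (S-MDP) asks an agent to choose $K$ out of $N$ items at every step. Song et al. (2019) solve it with weight-shared Q-networks, in which items interact only through pooled sums, and prove that these networks are universal for each fixed $N$. We determine how many pooled sums are needed uniformly in $N$ when the items move independently and their rewards, each in $[0,1]$, add up. Fix $K$, the number of commands and the discount factor $\gamma$. The worst-case number of sums needed for uniform accuracy $\epsilon$ is

$$2^{2^{2^{(1/\epsilon)^{\alpha+o(1)}}}},\qquad \alpha=\frac1{\log_2(1/\gamma)} .$$

The lower bound holds for continuous deterministic pooling networks of any depth, even if only their greedy action has to be near-optimal. The upper bound is attained by one pooling layer, for all $N$ at once, on every compact item space with continuous rewards and dynamics. It counts pooled sums and does not limit the computation inside an item.

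## 1 Introduction

Suppose that you run the workshop of a fleet of $N$ vehicles (*items*). Each day you see the condition (*information*) of every vehicle, call in $K$ of them, and give each one a treatment (*command*). Every treatment has its own benefit (*reward*), and the vehicles then wear independently. To rank a vehicle, you look at its own record and at a few fleet-wide totals. How many totals do you need, and must their number grow with the fleet?

This is a question about the intra-shared (I-shared) Q-networks of Song et al. [2019]. An I-shared network applies the same weights to all items and passes information between them only by pooling. Its attraction is that, for a fixed number of channels, its size does not depend on $N$. Song et al. prove universality in their Theorem 2, but their construction pools a number of features that grows with $N$. This leaves open whether accuracy and independence of $N$ can be had together.

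For unrestricted S-MDPs they cannot (Remark 1). We settle the question for S-MDPs with independent items and additive rewards, with $K$, $\gamma$ and the number of commands fixed. A bound exists that depends on neither $N$ nor the item space. The best such bound is triply exponential in a power of $1/\epsilon$, and we identify that power. Three ideas are involved.

- **D1.** Independent items can verify the agent's choices. Each selection acts as a claim about the items selected earlier, and one random transition reduces a claim about $n$ symbols to a claim about roughly $\sqrt n$ symbols.
- **D2.** Depth does not make up for a shortage of pooled sums. A network with $m$ sums confuses some state that offers every option with a state that offers only a few distinct ones.
- **D3.** The square root in D1 is the most that one step can achieve. Any item can be replaced by a random finite tree whose description length is roughly squared by each additional step.

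D1 and D2 give the lower bound, and D3 gives the upper bound. A step costs a factor $\gamma$ in value and buys one squaring, which explains the exponent $\alpha$.

### 1.1 Related Work

**Pooling Width of Set Networks.** For Deep Sets [Zaheer et al., 2017] on $N$ scalars, $N$ pooled features are necessary and sufficient for universality [Wagstaff et al., 2022]. In dimension $d$, $2Nd+1$ suffice [Dym and Gortler, 2025] and $d(N-1)$ are necessary [Syed et al., 2026]. These lower bounds are topological and concern one pooling layer. Bhattacharyya [2026] proves lower bounds at every depth when the sums are noisy. Zweig and Bruna [2022] separate Deep Sets from pairwise architectures, and Siegel et al. [2026] give rates for Hölder targets that depend on $Nd$. Bueno and Hylton [2021] study qualitative approximation uniformly in $N$.

The lower bounds above are free to choose their target function. Ours must be the optimal Q-function of independent items. This is a real constraint, since it makes the required width bounded in $N$.

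**Restless Bandits.** An S-MDP with independent items is a restless bandit [Whittle, 1988], a model whose optimal control is PSPACE-hard [Papadimitriou and Tsitsiklis, 1999]. Our bounds concern representation and use no complexity assumption.

**Sources of the Techniques.** The square-root law for equality testing with private coins is due to Ambainis [1996], Newman and Szegedy [1996], and Babai and Kimmel [1997]. D1 iterates such a test, in the form of Freivalds' [1979] matrix check, in the spirit of proof composition [Arora and Safra, 1998]. D2 combines the equivariant method behind necklace splitting [Alon, 1987] with an "equal versus distinct" comparison like that of Chakrabarti and Kale [2016]. D3 applies the sampling argument of Babai and Kimmel to sparse trees like those of Kearns et al. [2002], and uses color coding [Alon et al., 1995].

## 2 Preliminary

Throughout, $\gamma\in(0,1)$, $K\ge1$ and $C\ge1$ are fixed, and implied constants depend only on them. We write $\log$ for $\log_2$ and set $\alpha=1/\log(1/\gamma)$.

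### 2.1 Independent Select-MDP

An *independent S-MDP* has a compact metric item space $\mathcal I$ and a set $\mathcal C$ of $C$ commands. Let $\mathcal C_0=\mathcal C\cup\{0\}$, where $0$ means "not selected". For each $c\in\mathcal C_0$ there is a weakly continuous transition kernel $P_c(\cdot\mid i)$ and a continuous reward $r(\cdot,c):\mathcal I\to[0,1]$, with $r(\cdot,0)=0$.

We use the iterative form of Song et al. A state is a list of $N\ge K$ *tagged items* $x_n=(i_n,c_n)\in\mathcal I\times\mathcal C_0$. Its *phase* is the number of nonzero tags. At a phase $k<K$, the action $(n,c)$ gives the tag $c\in\mathcal C$ to an unselected item $n$. Once $K$ items are selected, the agent receives $\sum_n r(i_n,c_n)$, the items move independently according to $P_{c_n}(\cdot\mid i_n)$, and the tags are reset. The discount is applied at this move only. We write $Q^\star$ for the optimal Q-function.

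### 2.2 Pooling Networks

A *pooling network of width $m$* computes real numbers

$$z_j=\sum_{n=1}^N\xi_j(x_n,z_1,\dots,z_{j-1}),\qquad j=1,\dots,m,$$

and outputs $Q(s,(n,c))=\rho(i_n,c,z_1,\dots,z_m)$. The maps $\xi_j$ and $\rho$ are arbitrary continuous functions, and each phase may have its own network. The network has *one pooling layer* if no $\xi_j$ depends on $z$.

For fixed $N$ and phase, a mean over the selected or the unselected items is such a sum. Hence an I-shared network with $D$ layers, at most $P$ input channels per layer, and continuous activations is a pooling network of width at most $2DP$.

A network is *$\epsilon$-accurate* at a phase if $|Q-Q^\star|\le\epsilon$ for all states and actions of that phase. It is *$\epsilon$-optimal* if, at every such state $s$, every maximizer $a$ of $Q(s,\cdot)$ satisfies $Q^\star(s,a)\ge\max_{a'}Q^\star(s,a')-\epsilon$. An $\epsilon$-accurate network is $2\epsilon$-optimal.

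## 3 Methods

This section describes the two constructions. They are analyzed in the appendix.

### 3.1 An S-MDP That Checks Its Agent

Here $K=C=1$. Fix a large integer $\ell$ and a prime $q\in[4\ell,8\ell]$, and put

$$\kappa=2(\ell+2),\qquad n_t=\kappa^2\,2^{2^{\ell-t}}\quad(0\le t\le\ell),\qquad M=2^{n_0},\qquad H=\ell+4 .$$

For $t<\ell$, the number $d_t=\sqrt{n_t}$ is an integer and $n_{t+1}=\kappa d_t$.

**Compression.** At *level* $t$ there are $t+2$ special items, called *tokens*, which hold messages $u_1,\dots,u_{t+2}\in\mathbb F_q^{n_t}$. We define a set $\mathcal P_t$ of *accepted* tuples of messages, starting with $\mathcal P_0=\{u:u_1=u_2\}$.

At level $t<\ell$, a new token joins with a *claim* $v\in\mathcal P_t$. Regard each $u_j$ and $v_j$ as a $d_t\times d_t$ matrix. Token $j$ draws a vector $a_j$, and the new token draws vectors $b_1,\dots,b_{t+2}$, all independent and uniform in $\mathbb F_q^{d_t}$. The messages at level $t+1$ are

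$$u'_j=(a_j,\;u_j^{\top}a_j)\quad(j\le t+2),\qquad u'_{t+3}=(b_j,\;v_jb_j)_{j\le t+2},\tag{1}$$

padded with zeros to length $n_{t+1}$. A tuple belongs to $\mathcal P_{t+1}$ if, when it is read as $u'_j=(a_j,f_j)$ and $u'_{t+3}=(b_j,g_j)_j$, it satisfies $f_j^\top b_j=a_j^\top g_j$ for all $j$. Every $\mathcal P_t$ contains the zero tuple.

**Prizes.** At level $\ell$, token $\ell+3$ joins with a claim $v\in\mathcal P_\ell$. Encode each field element by $\lceil\log q\rceil$ signs, so that $u_j$ and $v_j$ have entries $u_{je},v_{je}\in\{\pm1\}$. Number the triples $(j,e,\varsigma)$ with $j\le\ell+2$ and $\varsigma\in\{\pm1\}$ by $\nu=1,\dots,J$, where

$$J=2(\ell+2)\,n_\ell\lceil\log q\rceil=O(\ell^3\log\ell).$$

For $\nu=(j,e,\varsigma)$, set $\chi_{j,\nu}=\varsigma u_{je}$ and $\chi_{\ell+3,\nu}=-\varsigma v_{je}$, and set $\chi_{j',\nu}=0$ for every other token $j'$. Define

$$\zeta=\frac1{4(\ell+3)J},\qquad \beta_\nu=(1-2\zeta)^{J+1-\nu},\qquad \theta_0=0,\qquad \theta_\nu=\theta_{\nu-1}+\frac{\beta_\nu^{-(\ell+3)}}{2J}.$$

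Each token $j$ independently draws a *prize* $X_j\in\{\theta_0,\dots,\theta_J\}$ with

$$\Pr[X_j\le\theta_{\nu-1}]=\beta_\nu(1+\zeta\chi_{j,\nu}),\qquad \nu=1,\dots,J.\tag{2}$$

Finally, put $G=\theta_J-\frac12+\frac{\zeta^2}2$ and $\Delta=\frac{\zeta^2}{2\ell J}$.

**Items.** Every item carries a clock that starts at $0$. A *dead* item stays dead and pays nothing. Identify $[M]\times\{0,1\}$ with a subset of $\mathbb F_q^{n_0}$. There are five kinds of items.

| Item | Its time | Effect of being selected at its time |
|---|---|---|
| Cash | $0$ | Pays $\gamma^H(1-G+\Delta/2)$ and dies. |
| Insurance | $0$ | Holds the prize $1$ at time $H$. |
| Word $(S,\lambda)\in\{0,1\}^M\times[0,1]$ | $1$ | Sets $S'=S$ with probability $\lambda$, and $S'=0^M$ otherwise. Becomes token $1$ with message $(j,S'_j)$, where $j\in[M]$ is uniform. |
| Coin $j\in[M]$ | $2$ | Becomes token $2$ with message $(j,T_j)$. |
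| Claim $(t,v)$, $v\in\mathcal P_t$ | $t+3$ | Becomes token $t+3$ and follows (1), or (2) if $t=\ell$. |

Here $T_j$ is a fair bit that coin $j$ draws in its first transition, whether or not it is selected. An item that is not selected at its time dies.

An existing token follows (1) at time $t+3$ for $t<\ell$, follows (2) at time $\ell+3$, and otherwise keeps its message. At time $H$, a selected item pays its prize if it has one, and then all items die. All other selections pay nothing and have no effect.

Every rule uses only the item's own information and private randomness. The item space consists of finitely many points and intervals, so it embeds in $[0,1]$, and the kernels are weakly continuous. Lemma 2 verifies that (2) defines distributions and that all rewards lie in $[0,1]$.

### 3.2 Sampled Trees and the Slot Game

Now take any independent S-MDP. Multiply its rewards by $\bar r=(1-\gamma)/K$, so that all values lie in $[0,1]$. The construction has integer parameters $w\ge2$ and $1/\delta$.

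**Sampled Trees.** Let $\mathcal T_0$ be a single point, and write $Y_h=|\mathcal T_h|$. A *tree* in $\mathcal T_h$ consists of a reward in $\{0,\delta\bar r,2\delta\bar r,\dots,\bar r\}$ for each $c\in\mathcal C$, and a list of

$$b_h=\lceil w\ln(3Y_{h-1})/\delta^2\rceil$$

children in $\mathcal T_{h-1}$ for each $c\in\mathcal C_0$. A tree acts as an item: under tag $c$ it pays its reward for $c$ (zero if $c=0$) and moves to a uniformly random entry of list $c$.

For $i\in\mathcal I$, the random tree $\sigma_h(i)\in\mathcal T_h$ is built recursively with independent randomness. Each $r(i,c)$ is rounded without bias to a neighboring grid point. Each child in list $c$ is $\sigma_{h-1}(i')$ for a fresh sample $i'\sim P_c(\cdot\mid i)$. By induction and weak continuity,

$$\mu_h(\tau\mid i)=\Pr[\sigma_h(i)=\tau]$$

is continuous in $i$. We write $\mathcal J_h=\mathcal I\sqcup\mathcal T_h$ and let $\sigma_h$ be the identity on $\mathcal T_h$.

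**Slot Game.** With $h$ steps remaining, each of $w$ slots holds a *bag* or a *token*. A bag is a finite, possibly empty, list of unselected items of $\mathcal I$. In this game a token is any element of $\mathcal J_h\times\mathcal C_0$.

While fewer than $K$ tags are nonzero, the agent gives a command to an unselected token or to an item in a bag. In the second case the item becomes the token of its slot, and *the rest of the bag is discarded*. Once $K$ tags are nonzero, rewards are paid and all items move as in the S-MDP.

We write $U_h\in[0,1]$ for the optimal discounted value. We set $U_0=0$, and the value is $0$ if no selection is possible.

## 4 Pooling Width: Necessity and Sufficiency

**Necessity.** The first theorem limits pooling networks of every depth, with arbitrarily large item-wise computation and exact arithmetic.

**Theorem 1 (Necessity).** *For every sufficiently small $\epsilon>0$ there are an independent S-MDP with $\mathcal I\subset[0,1]$ and integers $m_\epsilon,N_\epsilon$ with the following property. For every $N\ge N_\epsilon$, no pooling network of width at most $m_\epsilon$ is $\epsilon$-optimal at phase $K-1$. As $\epsilon\to0$,*

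$$\log\log\log m_\epsilon=\Omega\!\left(\frac{\epsilon^{-\alpha}}{\log^{13\alpha}(1/\epsilon)}\right)\qquad\text{and}\qquad m_\epsilon=N_\epsilon^{1-o(1)} .$$

The network may be tailored to $N$. Thus on $N_\epsilon$ scalar items, an $\epsilon$-optimal I-shared network needs $N_\epsilon^{1-o(1)}$ channels in total. This is almost enough to encode the whole state, although $1/\epsilon$ is only polynomial in $\log\log\log N_\epsilon$.

**Sufficiency.** The second theorem shows that one pooling layer meets this bound.

**Theorem 2 (Sufficiency).** *For every sufficiently small $\epsilon>0$ there is an integer $m$, depending only on $\epsilon,\gamma,K,C$, with*

$$\log\log\log m=O\big(\epsilon^{-\alpha}\log^2(1/\epsilon)\big)$$

*and the following property. For every independent S-MDP and every phase, some network of width $m$ with one pooling layer is $\epsilon$-accurate for all $N\ge K$ simultaneously.*

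For fixed $N$ and $\mathcal I\subset\mathbb R^d$, the maps $\xi_j$ and $\rho$ can be replaced by multilayer perceptrons at an arbitrarily small extra error. We do not bound the size of those perceptrons.

Let $W(\epsilon)$ be the least width at which an $\epsilon$-accurate network exists for every independent S-MDP, every $N$ and every phase. The two theorems give

$$\log\log\log W(\epsilon)=(1/\epsilon)^{\alpha+o(1)} .$$

The same formula holds if we ask only for $\epsilon$-optimality, or allow only one pooling layer. For $\gamma=1/2$, the triple logarithm is $1/\epsilon$ up to logarithmic factors.

## 5 Conclusion

For independent items with additive rewards, universality of weight-shared Q-networks holds uniformly in the number of items. The price is a pooling width that is triply exponential in $(1/\epsilon)^{\alpha+o(1)}$, and depth does not improve the exponent. These are worst-case statements over all states. The hard instances are extremely large, so they do not conflict with good empirical performance. The lower bound does not cover randomized networks or attention between pairs of items.

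## Appendix A: Proofs of the Theorems

Auxiliary notation is local to each subsection.

### A.1 Necessity: Theorem 1

**Sketch of Proof.** In the S-MDP of Section 3.1, the expected prize is largest when the agent selects a word equal to the coin string $T$. Cash is the right first action if every word is available, and insurance is right if few words are. A narrow network pools the same numbers on one state of each kind.

We use Dold's theorem [Dold, 1983; Matoušek, 2003, Theorem 6.2.6] in the following form. *If $p\ge2$, there is no continuous equivariant map from an $n$-connected $\mathbb Z_p$-space to an $n$-dimensional sphere on which $\mathbb Z_p$ acts freely.*

**Lemma 1 (Collision).** *Let $p$ be prime, let $\iota_1,\dots,\iota_L:[0,1]\to\mathcal I\times\{0\}$ be continuous, and let $\mathbf f$ be a list of tagged items. Every pooling network of width $m\ge1$ computes the same vector $z$ on two states $s^+$ and $s^-$ with the following properties. Both consist of $\mathbf f$ and $pL$ further items of the form $\iota_S(\lambda)$. Among these further items,*

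- *$s^+$ has $\iota_S(1)$ for every $S$;*
- *$s^-$ has $\lambda>0$ for at most $m+L/p$ different indices $S$.*

*Proof.* Consider the product of simplices

$$\Pi=\Big\{y\in\mathbb R_{\ge0}^{[L]\times\mathbb Z_p}:\ \sum_g y_{S,g}=1\text{ for all }S\Big\}.$$

Let $X$ be the union of its faces of dimension at most $D=m(p-1)$. As the $D$-skeleton of a contractible cell complex, $X$ is $(D-1)$-connected. The group $\mathbb Z_p$ acts on $X$ by shifting $g$. A point of $X$ has at most $L+D$ positive entries.

For $y\in X$, let $s(y)$ consist of $\mathbf f$ and the items $x_{S,g}=\iota_S(\min\{1,py_{S,g}\})$. For each $S$, some $y_{S,g}$ is at least $1/p$, so $s(y)$ contains $\iota_S(1)$. The pooled vector $z(y)$ is continuous in $y$ and invariant under shifts. Define $\Phi_g(y)\in\mathbb R^m$ by

$$\Phi_g(y)_j=\sum_S\xi_j\big(x_{S,g},z_1(y),\dots,z_{j-1}(y)\big).$$

A shift of $y$ shifts the vectors $\Phi_g(y)$ cyclically.

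Suppose that these $p$ vectors are never all equal. Subtracting their mean and normalizing gives an equivariant map from $X$ to the unit sphere of $\{(v_g)\in(\mathbb R^m)^p:\sum_gv_g=0\}$. This sphere has dimension $D-1$, and the action on it is free because $p$ is prime. This contradicts Dold's theorem. Hence all $\Phi_g(y)$ are equal for some $y$. Set $s^+=s(y)$.

Some $g$ has at most $(L+D)/p\le m+L/p$ positive entries $y_{S,g}$. Let $s^-$ consist of $\mathbf f$ and $p$ copies of $(x_{S,g})_S$. If the two states agree on $z_1,\dots,z_{j-1}$, then they agree on $z_j$, because $p\,\Phi_g(y)_j=\sum_{g'}\Phi_{g'}(y)_j$. Induction on $j$ finishes the proof. ∎

**Lemma 2 (Prizes).** *For any $u$ and $v$, equation (2) defines distributions on $[0,1]$, and*

$$\mathbb E\max_jX_j=G-\frac{2\zeta^2}J\,\big|\{(j,e):u_{je}\ne v_{je}\}\big| .$$

*In particular $\Delta\le G\le1$, and the cash reward lies in $[\gamma^H\Delta/2,\gamma^H]$.*

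*Proof.* We have $(1-2\zeta)(1+\zeta)\le1-\zeta$. So the right side of (2) is nonnegative, nondecreasing in $\nu$, and at most $1$. Also $\beta_\nu^{\ell+3}\ge1-2\zeta J(\ell+3)=1/2$, so $\theta_J\le1$. By independence,

$$\mathbb E\max_jX_j=\sum_\nu(\theta_\nu-\theta_{\nu-1})\Big(1-\prod_j\Pr[X_j\le\theta_{\nu-1}]\Big)=\theta_J-\frac1{2J}\sum_\nu\prod_j(1+\zeta\chi_{j,\nu}).$$

The two triples $(j,e,\pm1)$ together contribute $2-2\zeta^2u_{je}v_{je}$ to the last sum. There are $J/2$ pairs $(j,e)$, which gives the formula. Taking $u=v$ shows $G\le1$, and taking $u\ne v$ shows $G\ge2\zeta^2/J\ge\Delta$. ∎

An *initial state* consists of cash, insurance, one copy of each coin and each claim, and any number of words and dead items, with all clocks at $0$. Let $g(s)$ be the maximum, over all policies started at $s$, of the expected largest prize of a token. The largest prize is $0$ if there is no token. Let $h_2$ be the binary entropy function, and set

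$$A=2^{(1-h_2(1/\ell))M-1}.$$

**Lemma 3 (Value Gap).** *Let $s$ be an initial state.*

1. *If $s$ contains the word $(S,1)$ for every $S$, then $g(s)\ge G$.*
2. *If at most $A-1$ different strings occur in words of $s$ with $\lambda>0$, then $g(s)\le G-\Delta$.*

*Proof.* (1) At time $1$ the agent sees $T$ and selects the word $(T,1)$. It then sees the message $(j,T_j)$ and selects coin $j$, so the level-$0$ messages are accepted. At every level it selects the claim $v=u$. By (1), the next messages are accepted again. Lemma 2 gives the expected prize $G$.

(2) Fix a policy. Whenever it fails to create a token at one of the times $1,\dots,\ell+3$, we add an imaginary token with its own randomness. We use the word $(0^M,1)$, coin $1$, or the zero claim, as appropriate. This can only increase the largest prize. So we may assume that all $\ell+3$ tokens exist.

Token $1$ takes its string $S'$ from a fixed set of at most $A$ strings, including $0^M$. A Hamming ball of radius $M/\ell$ has at most $2^{h_2(1/\ell)M}$ points. So with probability at least $1/2$, the string $T$ is at distance more than $M/\ell$ from every string in this set. In that case $S'_j\ne T_j$ with probability at least $1/\ell$, and then no coin carries the message of token $1$. Hence the level-$0$ messages lie outside $\mathcal P_0$ with probability at least $1/(2\ell)$.

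Suppose that $u\notin\mathcal P_t$ for some $t<\ell$. Every available claim lies in $\mathcal P_t$, so the chosen claim has $v_j\ne u_j$ for some $j$. The vectors $a_j$ and $b_j$ are drawn after this choice. Conditionally on the past,

$$\Pr[u'\in\mathcal P_{t+1}]\le\Pr\big[a_j^\top(u_j-v_j)b_j=0\big]\le\frac2q\le\frac1{2\ell}.$$

Therefore the level-$\ell$ messages lie outside $\mathcal P_\ell$ with probability at least $1/(4\ell)$. On this event the last claim differs from them. By Lemma 2, the expected largest prize is at most $G-\frac1{4\ell}\cdot\frac{2\zeta^2}J=G-\Delta$. ∎

**Proof of Theorem 1.** First let $K=C=1$. The action at time $0$ does not affect the tokens, and their prizes are at most $1$. So at an initial state,

$$Q^\star(s,\text{cash})=\gamma^H\big(1-G+\tfrac\Delta2+g(s)\big),\qquad Q^\star(s,\text{insurance})=\gamma^H,$$

and every other action has value $\gamma^Hg(s)$. In case 1 of Lemma 3, cash beats all other actions by at least $\gamma^H\Delta/2$. In case 2, insurance does.

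Let $L=2^M$ and $m=\lfloor A/4\rfloor$, and choose a prime $p\in[4L/A,16L/A]$. Apply Lemma 1 to the paths $\iota_S(\lambda)=(S,\lambda)$. Let $\mathbf f$ consist of cash, insurance, the coins, the claims and any number of dead items. Since $m+L/p\le A/2\le A-1$, the states $s^+$ and $s^-$ fall under cases 1 and 2 of Lemma 3, respectively.

If the network is $\epsilon$-optimal with $\epsilon<\gamma^H\Delta/2$, it must score cash strictly above insurance at $s^+$ and strictly below it at $s^-$. But it pools the same vector at both states, so these two scores do not change. This is a contradiction.

For general $C$, let all commands act alike. For general $K$, add to $\mathbf f$ a set of $K-1$ already selected *sinks*, which never change and pay $1$ whenever selected. Divide all other rewards by $K+1$. On any trajectory, the other items then yield a discounted total of at most $(\gamma^H+K\gamma^H)/(K+1)=\gamma^H$, and nothing after time $H$. Omitting a sink at a time up to $H$ costs at least $\gamma^H$. So some optimal continuation always selects all sinks. The Q-values at phase $K-1$ are therefore those above, divided by $K+1$ and shifted by a common constant.

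It remains to choose $\ell$. Since $\Delta=\Omega(\ell^{-12}\log^{-3}\ell)$, for large $\ell$ we have

$$\frac{\gamma^H\Delta}{2(K+1)}>\gamma^\ell\ell^{-13}.$$

Take the largest $\ell$ with $\gamma^\ell\ell^{-13}\ge\epsilon$, and let $m_\epsilon=m$. Then $\ell=O(\log(1/\epsilon))$ and

$$2^{\ell+1}=\big(\gamma^{-(\ell+1)}\big)^\alpha>\big(\epsilon(\ell+1)^{13}\big)^{-\alpha}.$$

As $m=2^{(1-o(1))M}$ and $\log M=\kappa^22^{2^\ell}$, we get $\log\log\log m\ge2^\ell$.

Without dead items, the number of items is

$$N_\epsilon=pL+M+K+1+\sum_t|\mathcal P_t|=2^{(1+o(1))M},$$

because $p=2^{o(M)}$ and $|\mathcal P_t|\le q^{(\ell+2)n_0}=2^{o(M)}$. Thus $m_\epsilon=N_\epsilon^{1-o(1)}$. Adding dead items gives every larger $N$. ∎

**Remark 1.** If a reward may depend on unselected items, no bound is uniform in $N$. Consider a one-step S-MDP with $K=1$, containing cash, insurance and $5L$ words $(S,\lambda)$ with $S\in[L]$, where $L\ge5$. Cash pays the average over $S$ of the largest $\lambda$ that occurs with $S$, counting an absent $S$ as $0$. Insurance pays $7/10$, and words pay nothing. Apply Lemma 1 with $p=5$ and $m\le L/5$. Cash pays $1$ at $s^+$ and at most $2/5$ at $s^-$. So a $1/4$-optimal network needs width $\Omega(N)$.

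### A.2 Sufficiency: Theorem 2

**Sketch of Proof.** We place the items in random slots. A policy selects few items, so it rarely needs two from one slot. In the slot game, a token can be replaced by its sampled tree. Backward induction over the finitely many trees then approximates the value by a linear combination of exponentials of pooled sums.

Rewards are scaled as in Section 3.2, so the target accuracy is $\epsilon'=\bar r\epsilon$. In this subsection, $H$ is the least integer with $\gamma^H\le\epsilon'/4$. Set

$$w_0=\Big\lceil\frac{2(KH)^2}{\epsilon'}\Big\rceil,\quad w=w_0+K,\quad \eta=\frac{\epsilon'}{20KH},\quad \Gamma=2w(C+1),\quad \frac1\delta=\Big\lceil\frac{\Gamma^H}\eta\Big\rceil .$$

The number of trees is $Y_h=(1+1/\delta)^CY_{h-1}^{(C+1)b_h}$. Put $\omega_h=\ln(3Y_h)$ and $E=2\Gamma/\delta^2$. Then $\omega_h\le E\omega_{h-1}^2$, and so $E\omega_H\le(E\ln3)^{2^H}$. We have $2^H=O(\epsilon^{-\alpha})$ and $\log E=O(\log^2(1/\epsilon))$. Hence $Y=Y_H=\max_{h\le H}Y_h$ satisfies

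$$\log\log Y=O\big(\epsilon^{-\alpha}\log^2(1/\epsilon)\big).\tag{3}$$

We use the maximal form of Hoeffding's inequality. If each of $F$ random variables is an average of $b$ independent $[0,1]$-valued variables, then the expected largest absolute deviation from their means is at most

$$\sqrt{\ln(2F)/(2b)}.\tag{4}$$

Fix bags $B=(B_1,\dots,B_w)$ and a slot $j$. A *context* $Z$ specifies a tag for slot $j$ and fills each other slot $j'$ with either $B_{j'}$ or an arbitrary token, using at most $K$ nonzero tags in all. We write $U_h(Z,i)$ for the value when slot $j$ holds the token $i$ with the specified tag.

**Lemma 4 (Sampling).** *For all $h\le H$, all $B$ and $j$, and all $i\in\mathcal J_h$,*

$$\mathbb E\sup_Z\big|U_h(Z,i)-U_h(Z,\sigma_h(i))\big|\le\Gamma^h\delta\le\eta .$$

*Proof.* Let $e_h$ be the supremum of the left side over $B$, $j$ and $i$. Then $e_0=0$. Let $h\ge1$. We may assume $i\in\mathcal I$.

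If $Z$ has fewer than $K$ nonzero tags, then $U_h(Z,\cdot)$ is the maximum of $U_h(Z',\cdot)$ over all completions $Z'$ of the selection, or $0$ if there is none. These completions are contexts, and the set of them does not depend on the item in slot $j$. So it suffices to consider contexts with exactly $K$ nonzero tags.

Let $B'$ be obtained by moving every item of $B$ according to $P_0$. For $y\in(\mathcal J_{h-1}\cup\{\bot\})^w$, fill each slot $j'$ with $B'_{j'}$ if $y_{j'}=\bot$, and with the unselected token $y_{j'}$ otherwise. Let $f(y)$ be the expectation over $B'$ of $U_{h-1}$ at this configuration. Averaging the definition of $e_{h-1}$ over $B'$ gives, for each slot $j'$ and each $x\in\mathcal J_{h-1}$,

$$\mathbb E\sup_{y_{-j'}}\big|f(x,y_{-j'})-f(\sigma_{h-1}(x),y_{-j'})\big|\le e_{h-1}.\tag{5}$$

In particular, some fixed tree can replace $x$ in slot $j'$ with error at most $e_{h-1}$, whatever the other slots hold. Make this replacement in the slots other than $j$, one at a time. It follows that each function $f(\cdot,y_{-j})$ is uniformly within $(w-1)e_{h-1}$ of one of at most $(Y_{h-1}+1)^{w-1}$ fixed functions.

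Fix $c\in\mathcal C_0$, and let $i'_1,\dots,i'_{b_h}$ be the samples used for list $c$ of $\sigma_h(i)$. By (4) and the choice of $b_h$,

$$\mathbb E\sup_{y_{-j}}\Big|\int f(x,y_{-j})\,P_c(dx\mid i)-\frac1{b_h}\sum_af(i'_a,y_{-j})\Big|\le2(w-1)e_{h-1}+\delta .$$

By (5), replacing each $i'_a$ with the child $\sigma_{h-1}(i'_a)$ adds at most $e_{h-1}$ to this bound.

Now $U_h(Z,i)$ is the immediate reward plus $\gamma\,\mathbb Ef(y)$. Here $y_j\sim P_c(\cdot\mid i)$, where $c$ is the tag of slot $j$, and $y_{-j}$ is independent of $y_j$ with a law that depends only on $Z$. Passing to $\sigma_h(i)$ changes the reward by at most $\delta$ and replaces the law of $y_j$ with the uniform law on list $c$. Summing the above bound over $c$ gives

$$e_h\le\delta+(C+1)\big((2w-1)e_{h-1}+\delta\big).$$

So $e_1\le(C+2)\delta\le\Gamma\delta$, and $e_h\le\Gamma^h\delta$ follows by induction. ∎

An *exponential sum of rank at most $R$* is a function of bags of arbitrary sizes that has the form

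$$B\mapsto\sum_{a=1}^R\beta_a\exp\Big(-\sum_{j=1}^w\sum_{i\in B_j}\xi_{a,j}(i)\Big),$$

with $\beta_a\in\mathbb R$ and continuous $\xi_{a,j}:\mathcal I\to\mathbb R$. Rank bounds add under sums and multiply under products. Taking the expectation over the move $B\to B'$ preserves them, because by independence it replaces $\xi_{a,j}(i)$ with $-\ln\int e^{-\xi_{a,j}}\,dP_0(\cdot\mid i)$.

A *pattern* $\pi$ with $h$ steps remaining fills each slot with $\bot$ or with a token in $\mathcal T_h\times\mathcal C_0$, using at most $K$ nonzero tags. We write $U_h(\pi,B)$ for the value when each slot $j$ marked $\bot$ holds $B_j$.

**Lemma 5 (Low Rank).** *There is an integer $R$ with $\log\log R=O(H\log(wY/\eta))$ such that, for every $h\le H$ and every pattern $\pi$, the function $U_h(\pi,\cdot)$ is uniformly within $5KH\eta$ of a $[0,1]$-valued exponential sum of rank at most $R$.*

*Proof.* We work backward from $U_0=0$ through the $H$ moves and $KH$ selections. Suppose that all patterns of the following stage have $[0,1]$-valued approximations with error $e$ and rank at most $R_0$.

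*A move.* The value is a constant in $[0,1-\gamma]$ plus $\gamma\,\mathbb EU_{h-1}(\pi',B')$. The next pattern $\pi'$ takes at most $Y^w$ values and is independent of $B'$, and its law does not depend on $B$. Substituting the approximations gives error at most $e$, rank at most $1+Y^wR_0$, and values in $[0,1]$.

*A selection.* Consider the $d\le wCY$ patterns that arise from $\pi$ by selecting an unselected token, or by replacing a $\bot$ with a selected tree. Let $t(B)\in[0,1]^d$ be the vector of their values. Write $t_{j,c}$ for a coordinate of the first kind and $t_{j,c,\tau}$ for one of the second kind. For $t\in[0,1]^d$, define

$$F(t,B)=\max\Big\{0,\ \max_{j,c}t_{j,c},\ \max_{j:\,\pi_j=\bot}\ \max_{i\in B_j}\ \max_{c\in\mathcal C}\sum_\tau\mu_h(\tau\mid i)\,t_{j,c,\tau}\Big\}.$$

By Lemma 4, $|U_h(\pi,B)-F(t(B),B)|\le\eta$. Moreover, $F$ is $1$-Lipschitz in $t$ for the maximum norm.

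First fix $t$. Then $F(t,B)=\max\{u_0,\max_j\max_{i\in B_j}u_j(i)\}$ for a constant $u_0\in[0,1]$ and continuous functions $u_j:\mathcal I\to[0,1]$, where $u_j=0$ if $\pi_j\ne\bot$. Choose $\Lambda$ with $e^{-\Lambda\eta}\le\eta$, and put

$$\tilde F(t,B)=u_0+\eta\sum_{a=1}^{\lfloor1/\eta\rfloor}\Big[1-\exp\Big(-\Lambda\sum_j\sum_{i\in B_j}\big(u_j(i)-u_0-a\eta\big)_+\Big)\Big].$$

Each bracket lies in $[0,1]$. It is $0$ if $a\eta\ge F-u_0$, and at least $1-\eta$ if $(a+1)\eta\le F-u_0$. Hence $\max\{0,F-3\eta\}\le\tilde F\le F$. The rank of $\tilde F(t,\cdot)$ is at most $1+1/\eta$.

Next let $\tilde t(B)\in[0,1]^d$ be the vector of approximations of $t(B)$, and let $D=\lceil\ln(2d)/\eta^2\rceil$. Our approximation of $U_h(\pi,B)$ is the Bernstein sum

$$\sum_{v\in\{0,\dots,D\}^d}\tilde F(v/D,B)\prod_{a=1}^d\binom D{v_a}\tilde t_a(B)^{v_a}\big(1-\tilde t_a(B)\big)^{D-v_a}.$$

It is the expectation of $\tilde F(v/D,B)$ over independent binomial variables $v_a$, so it lies in $[0,1]$. By (4), $\mathbb E\|v/D-\tilde t(B)\|_\infty\le\eta$. The total error is therefore at most $e+5\eta$. The rank is at most $(D+1)^d(1+1/\eta)(R_0+1)^{dD}$.

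At either kind of stage, $\ln(R_0+2)$ grows by a factor of at most $(wY/\eta)^{O(1)}$. There are $(K+1)H$ stages, and only the $KH$ selections add error. ∎

**Proof of Theorem 2.** Fix a state $s$ at phase $k$ and an action $(n,c)$. Index the items so that $x_1,\dots,x_k$ are the selected ones. Let $Q_H$ be the optimal value of this action over $H$ steps. Then $|Q^\star-Q_H|\le\epsilon'/4$.

*Random slots.* Put $x_1,\dots,x_k$ and $(i_n,c)$ as tokens in the first $k+1$ slots. Put every other item independently into the bag of a uniformly random slot among the last $w_0$. Unused slots hold empty bags. Let $U$ be the value of this slot game with $H$ steps remaining.

Any play of the slot game is legal in the S-MDP, so $U\le Q_H$. Conversely, the agent can imitate an optimal $H$-step policy, simulating discarded items privately, until that policy asks for a discarded item. The policy selects at most $KH$ different items, and its trajectory is independent of the slots. Two of these items share a slot with probability at most $(KH)^2/(2w_0)\le\epsilon'/4$. Returns lie in $[0,1]$, so $|Q_H-\mathbb EU|\le\epsilon'/4$.

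*Reduction to patterns.* Replace the $k+1$ tokens, one at a time, with independent sampled trees. By Lemma 4, this changes the expected value by at most $K\eta\le\epsilon'/4$. At most $(CY)^K$ patterns can arise, over all states and actions of phase $k$. Apply Lemma 5 to each of them, at a further error of $5KH\eta=\epsilon'/4$.

Averaging an exponential over the random slots gives

$$\mathbb E\exp\Big(-\sum_j\sum_{i\in B_j}\xi_{a,j}(i)\Big)=\exp\big(\bar\xi_a(i_n)-z_a\big),$$

where

$$\bar\xi_a=-\ln\Big(\frac1{w_0}\sum_{j>K}e^{-\xi_{a,j}}\Big),\qquad z_a=\sum_{n':\,c_{n'}=0}\bar\xi_a(i_{n'}).$$

For a selected item $x=(i,c')$, let $\mu(x)\in\mathbb R^{CY}$ be the probability vector of $(\sigma_H(i),c')$. We have shown that $Q^\star(s,(n,c))$ is within $\epsilon'$ of

$$\sum_{a\le(CY)^KR}\Psi_a\big(\mu(x_1),\dots,\mu(x_k);\mu(i_n,c)\big)\,\exp\big(\bar\xi_a(i_n)-z_a\big),\tag{6}$$

where each $\Psi_a$ is a multilinear form. Neither $\Psi_a$ nor $\bar\xi_a$ depends on $N$.

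*Pooling the selected items.* The value $Q^\star$ does not depend on the order of $x_1,\dots,x_k$. Averaging (6) over these orders keeps the error bound and makes each $\Psi_a$ symmetric in its first $k$ arguments.

The tensors $v^{\otimes k}$, for vectors $v$ with positive entries, span all symmetric tensors, because a polynomial that vanishes on an open set is zero. Choose a basis $(v_b^{\otimes k})_b$ among them. It has at most $(CY)^k$ members. Each $\Psi_a$ is then a linear combination, with coefficients continuous in $(i_n,c)$, of the products

$$\prod_{j\le k}\langle v_b,\mu(x_j)\rangle=\exp(z'_b),\qquad z'_b=\sum_{n':\,c_{n'}\ne0}\ln\langle v_b,\mu(x_{n'})\rangle .$$

So (6) is a continuous function of $(i_n,c)$ and of the sums $z_a$ and $z'_b$. This is a network with one pooling layer and width at most $m=(CY)^K(R+1)$. Dividing its output by $\bar r$ makes it $\epsilon$-accurate for the original rewards. By Lemma 5 and (3),

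$$\log\log\log m\le\log\log Y+O(\log\log(1/\epsilon))=O\big(\epsilon^{-\alpha}\log^2(1/\epsilon)\big).\qquad∎$$
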